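\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\DL}{\textit{DL-Lite}}
\newcommand{\krom}{\ensuremath{\DL_{\mathit{krom}}}}
\newcommand{\bool}{\ensuremath{\DL_{\mathit{bool}}}}
\newcommand{\hkrom}{\ensuremath{\DL^{\mathcal H}_{\mathit{krom}}}}
\newcommand{\hbool}{\ensuremath{\DL^{\mathcal H}_{\mathit{bool}}}}
\newcommand{\hcore}{\ensuremath{\DL^{\mathcal H}_{\mathit{core}}}}
\newcommand{\PSpace}{\textup{\textsc{PSpace}}}
\newcommand{\Exp}{\textup{\textsc{ExpTime}}}
\newcommand{\TwoExp}{\textup{\textsc{2-ExpTime}}}
\newcommand{\I}{\mathcal I}
\newcommand{\K}{\mathcal K}
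\newcommand{\A}{\mathcal A}
\newcommand{\Ont}{\mathcal O}
\newcommand{\Ind}{\mathsf{Ind}}
\newcommand{\req}{\mathsf{req}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\lab}[1]{\langle #1\rangle}

\title{How Many Conjunctive Queries Make \krom{} Hard?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ontology-based query answering asks whether a query holds in all models of a knowledge base. In \krom, the concept inclusions are binary clauses. Borgwardt and Thost showed that entailment of temporal conjunctive queries in this logic is \Exp-hard, and \TwoExp-hard with role inclusions. Their reductions combine an unbounded number of conjunctive queries (CQs), and they list the combined complexity of a single CQ as open in both cases.

We settle both cases. With role inclusions, CQ entailment is \TwoExp-complete, and hardness holds for a fixed knowledge base with one disjunctive axiom. Without role inclusions, unions of three CQs are \Exp-hard for a fixed knowledge base, and unions of two are \PSpace-hard for a fixed ontology. For one CQ and no role inclusions, however, the problem is $\Pi^p_2$-complete, even in \bool. The exact complexity for two CQs without role inclusions remains open.
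\end{abstract}

\section{Introduction}

An ontology can supply information that is missing from the data, and some of this information is disjunctive. For example, the \emph{covering axiom}
\[ \top\sqsubseteq\mathsf{Normal}\sqcup\mathsf{Elevated} \]
classifies every measurement without saying how. Suppose that the data lists three consecutive measurements, that the first is normal, and that the last is elevated. Then the conjunctive query (CQ)
\[ \exists x,y.\,\mathsf{Normal}(x)\land\mathsf{FollowedBy}(x,y)\land\mathsf{Elevated}(y) \]
is entailed, although the place where it matches depends on the model. If the ontology also asserts the existence of unnamed objects, such case distinctions extend over infinite trees.

The logic \krom{} adds covering axioms to the core of the \DL{} family, and \bool{} allows arbitrary clauses. The superscript $\mathcal H$ indicates role inclusions~\cite{ACKZ}. We study how many CQs must be combined in a query to make entailment in these logics hard.

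\subsection{Related Work}

Bourhis, Manna, Morak, and Pieris~\cite{BMP,BMMP} analyze query answering under disjunctive dependencies. They prove \TwoExp-hardness for a fixed set of disjunctive inclusion dependencies. By their results, entailment of unions of CQs (UCQs) is \TwoExp-complete in \hbool{} and \Exp-complete in \bool. Earlier, Lutz~\cite{Lutz07,Lutz08} had shown that CQ entailment in $\mathcal{ALCI}$ is \TwoExp-hard.

Borgwardt and Thost~\cite{BT} consider temporal conjunctive queries (TCQs), which combine CQs by Boolean and temporal operators. They observe that a negated CQ can replace a long clause. This transfers the two lower bounds to TCQs in \hkrom{} and \krom{} \cite[Cor.~7.4]{BT}, at the cost of one more CQ for each clause. For a single CQ, both entries of their Table~1 are marked as open.

Gerasimova et al.~\cite{GKKPZ} show that CQ entailment under one axiom $A\sqsubseteq T\sqcup F$ is $\Pi^p_2$-complete. Their setting has no existential restrictions. The lower bound carries over easily to \krom, and we know of no stronger one for a single CQ in \krom{} or \hkrom.

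We reuse several ideas. Disjunctions have often been turned into conjunctions by giving the unwanted disjuncts a trivial match, for example in~\cite{GP,BMMP}. The uniqueness of tree witnesses in the absence of role inclusions is from~\cite{KLTWZ}, and the folding of a query is the one of Stallings~\cite{Stallings}. Our argument about centers of patterns is close to Salo's use of midpoints for extending partial configurations on free groups~\cite{Salo}.

\subsection{Contributions}

Table~\ref{tab} summarizes the results.

\begin{table}[t]
\centering
\caption{Combined complexity of entailment for unions of $k$ CQs. All entries except ``\PSpace-hard'' are completeness results. The exponential upper bounds are known (Fact~\ref{f:upper}).}
\label{tab}
\medskip
\begin{tabular}{lccc}
\toprule
 & $k=1$ & $k=2$ & $k\ge3$\\
\midrule
\krom, \bool & $\Pi^p_2$ & \PSpace-hard & \Exp\\
 & \footnotesize Thm.~\ref{t:one} & \footnotesize Thm.~\ref{t:two} & \footnotesize Thm.~\ref{t:three}\\[3pt]
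\hkrom & \TwoExp & \TwoExp & \TwoExp\\
 & \footnotesize Thm.~\ref{t:h} & & \\
\bottomrule
\end{tabular}
\end{table}

With role inclusions, the lower bound of~\cite[Cor.~7.4]{BT} needs no Boolean or temporal operators at all. It holds for one CQ over a fixed \hcore{} knowledge base extended by one covering axiom.

Without role inclusions, it holds for a union of three tree-shaped CQs, where two of the CQs and the knowledge base are fixed. It cannot be strengthened to one CQ unless $\Pi^p_2=\Exp$. In particular, the \Exp{} entry for \bool{} in the CQ column of~\cite[Table~1]{BT} has to be read as a statement about UCQs, which is how it is used in that article. The $\Pi^p_2$ upper bound, in turn, fails for two CQs unless $\Pi^p_2=\PSpace$.

Section~\ref{s:pre} fixes notation. Sections~\ref{s:h} and~\ref{s:unions} prove the lower bounds with and without role inclusions, and Section~\ref{s:one} proves the upper bound. In Section~\ref{s:tcq}, we return to TCQs. Three routine encodings are given in the appendix.

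\section{Preliminaries}\label{s:pre}

A \emph{role} is a role name $P$ or its inverse $P^-$, where $(P^-)^-=P$. A \emph{basic concept} is a concept name or has the form $\exists R$ for a role $R$. A \bool{} \emph{ontology} is a finite set of \emph{concept inclusions} (CIs)
\[ B_1\sqcap\dots\sqcap B_m\sqsubseteq B_{m+1}\sqcup\dots\sqcup B_{m+n} \]
over basic concepts. The empty conjunction is $\top$ and the empty disjunction is $\bot$. The \emph{krom} fragment requires $m+n\le2$, and the \emph{core} fragment additionally requires $n\le1$. The logics with superscript $\mathcal H$ also admit role inclusions $R\sqsubseteq S$.

An \emph{ABox} is a finite set of possibly negated assertions $B(a)$ and $R(a,b)$. A \emph{knowledge base} (KB) $\K=\langle\Ont,\A\rangle$ consists of an ontology and an ABox. We identify $R(s,t)$ with $R^-(t,s)$ and use the standard first-order semantics with unique names. Duplicating an element, or adding disjoint copies of a model, preserves the KB and the truth values of all CQs. We therefore interpret only the individual names that we use.

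A \emph{CQ} is an existentially quantified conjunction of atoms $A(s)$ and $R(s,t)$, where $s,t$ are variables or individual names. We omit the quantifiers. A \emph{match} of a CQ is a homomorphism into an interpretation. A \emph{UCQ} is a disjunction of CQs. A \emph{countermodel} for a UCQ $q$ is a model of $\K$ in which no disjunct has a match, and $\K\models q$ means that there is no countermodel.

For a word $u$ of roles, $u(x,y)$ denotes a path from $x$ to $y$ with label $u$ and fresh inner variables. If $u$ is empty, then $y$ stands for $x$. Hardness refers to polynomial-time many-one reductions. We use the following known results.

\begin{fact}[{\cite{BMP,BMMP} and \cite[Sec.~7.2]{BT}}]\label{f:upper}
Entailment of UCQs, and of TCQs without rigid names, is in \Exp{} for \bool{} and in \TwoExp{} for \hbool.
\end{fact}

\begin{fact}[\cite{Lutz07,Lutz08}]\label{f:lutz}
CQ entailment in $\mathcal{ALCI}$ is \TwoExp-hard, even if the ABox is a single concept assertion and the CQ contains no individual names.
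\end{fact}

\section{One Query with Role Inclusions}\label{s:h}

We first restate Fact~\ref{f:lutz} as a coloring problem on one fixed tree.

\begin{definition}[Colorings and Tests]
The tree $\mathfrak T$ has the nodes $w2^i$ with $w\in\{0,1\}^*$ and $i\ge0$. The nodes in $\{0,1\}^*$ are \emph{main nodes}. For $j\in\{0,1,2\}$, the role $S_j$ contains all pairs of nodes of the form $(v,vj)$. The role $E$ is the symmetric closure of $S_0\cup S_1$.

A \emph{coloring} partitions the nodes into $T$ and $F$ such that $\varepsilon\in T$. A \emph{test} $\psi(x)$ is a connected CQ over $S_0,S_1,S_2,E,T,F$ without individual names that contains an atom $S_0(x,x')$. A coloring \emph{avoids} a test if the test has no match in it.
\end{definition}

Every match of a test $\psi(x)$ sends $x$ to a main node. The next lemma is proved in Appendix~\ref{a:h}.

\begin{lemma}\label{l:tests}
Given an $\mathcal{ALCI}$ KB $\K_0$ and a connected CQ $q_0$ as in Fact~\ref{f:lutz}, one can compute in polynomial time a set of tests such that $\K_0\not\models q_0$ iff some coloring avoids all of them.
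\end{lemma}

To combine the tests into one CQ, we draw a two-way infinite line through each main node. All other elements of the line satisfy every test. The query places the tests side by side on a line, so that each shift of the query applies one test to the main node.

Let $\K_{\mathcal H}$ consist of the ABox $\{N(o),T(o)\}$ and the following axioms, for $i\in\{0,1\}$ and $j\in\{0,1,2\}$:
\begin{gather}
N\sqsubseteq\exists C_i,\quad \exists C_i^-\sqsubseteq N,\quad C_i\sqsubseteq S_i,\quad S_i\sqsubseteq E,\quad E\sqsubseteq E^-,\label{e:tree}\\
N\sqsubseteq\exists S_2,\quad \exists S_2^-\sqsubseteq\exists S_2,\label{e:tape}\\
N\sqsubseteq\exists D_i,\quad \exists D_i^-\sqsubseteq\exists D_i,\quad \exists D_i^-\sqsubseteq\exists U,\quad D_0\sqsubseteq H^-,\quad D_1\sqsubseteq H,\label{e:line}\\
U\sqsubseteq U^-,\quad U\sqsubseteq S_j,\quad \exists U\sqsubseteq T,\quad \exists U\sqsubseteq F,\label{e:sat}\\
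\top\sqsubseteq T\sqcup F.\label{e:cov}
\end{gather}
All axioms except~\eqref{e:cov} belong to \hcore.

\begin{lemma}\label{l:merge}
Given a set of tests, one can compute in polynomial time a CQ $q$ such that $\K_{\mathcal H}\not\models q$ iff some coloring avoids all the tests.
\end{lemma}

\begin{proof}
We discard every test whose graph of role atoms is not bipartite, since it has no match in a tree. To have at least one test, we add $S_0(x,x')\land T(x)\land F(x)$, which every coloring avoids. Let $\psi_1(x_1),\dots,\psi_m(x_m)$ be the resulting tests, with disjoint variables, and set
\[ q:=D_0(x_1,x_0)\land\bigwedge_{1\le j<m}H(x_j,x_{j+1})\land D_1(x_m,x_{m+1})\land\bigwedge_{1\le j\le m}\psi_j(x_j). \]

($\Rightarrow$) Let $\I$ be a countermodel. By~\eqref{e:tree} and~\eqref{e:tape}, there is a role-preserving map $g$ from $\mathfrak T$ to $\I$ that sends $\varepsilon$ to $o^\I$ and all main nodes into $N^\I$. Color $v$ with $T$ if $g(v)\in T^\I$, and with $F$ otherwise. By~\eqref{e:cov}, $g$ also preserves colors.

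Suppose that $\psi_r$ has a match in this coloring. Composing it with $g$ gives a match in $\I$ that sends $x_r$ to some $e_r\in N^\I$. By~\eqref{e:line}, there are a $D_0$-path $e_r,e_{r-1},\dots,e_0$ and a $D_1$-path $e_r,e_{r+1},\dots,e_{m+1}$. The assignment $x_j\mapsto e_j$ satisfies all atoms of $q$ outside the tests.

For $j\ne r$, the element $e_j$ has a $U$-successor $e_j'$. By~\eqref{e:sat} and~\eqref{e:tree}, both elements satisfy $T$ and $F$, and they are linked in both directions by $S_0$, $S_1$, $S_2$, and $E$. Since $\psi_j$ is bipartite, it maps into $\{e_j,e_j'\}$ with $x_j\mapsto e_j$. Hence $\I\models q$, a contradiction.

($\Leftarrow$) Take a coloring that avoids all tests. Interpret $o$ as $\varepsilon$, $N$ as the set of main nodes, and $C_i$ as the relation $S_i$ of $\mathfrak T$. Identify each main node $w$ with $(w,0)$, and add new elements $(w,k)$ for $k\in\mathbb Z\setminus\{0\}$. These satisfy $T$ and $F$ and have loops for $U,S_0,S_1,S_2,E$. Finally, let
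\begin{gather*}
H=\{((w,k),(w,k+1))\mid k\in\mathbb Z\},\\
D_0=\{((w,k),(w,k-1))\mid k\le0\},\qquad D_1=\{((w,k),(w,k+1))\mid k\ge0\},
\end{gather*}
where $w$ ranges over the main nodes. This is a model of $\K_{\mathcal H}$.

A match of $q$ would send $x_1,\dots,x_m$ to consecutive elements of one line, starting at some $k\le0$ and ending at some $k'\ge0$. Thus some $x_r$ is sent to a main node. The test $\psi_r$ is connected, and none of its roles links $\mathfrak T$ to a new element. So $\psi_r$ is matched inside $\mathfrak T$, which is impossible.
\end{proof}

A disconnected CQ $q_0$ is entailed iff each of its components is. We can thus apply both lemmas to each component and conjoin the results. Together with Facts~\ref{f:upper} and~\ref{f:lutz}, this proves the first result.

\begin{theorem}\label{t:h}
CQ entailment in \hkrom{} is \TwoExp-complete in combined complexity. It is \TwoExp-hard for the fixed KB $\K_{\mathcal H}$.
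\end{theorem}

\section{Two and Three Queries without Role Inclusions}\label{s:unions}

In Section~\ref{s:h}, the ontology distinguishes $C_i$-edges from $U$-edges, while the query sees both as $S_i$-edges. This is impossible without role inclusions. We now use additional CQs to create the regions in which every test succeeds.

\begin{definition}[Markings and Windows]
Let $\Gamma:=\{T,F,M,\overline M\}$, and let $\Sigma$ be $\{0\}$ or $\{0,1\}$. A \emph{marking} assigns to each $w\in\Sigma^*$ a set $\mu(w)\subseteq\Gamma$ containing exactly one of $T,F$ and exactly one of $M,\overline M$, where $\mu(\varepsilon)=\{T,M\}$. A \emph{window} is a finite set $W\subseteq\Sigma^*\times\Gamma$. It \emph{occurs} at $w$ if $A\in\mu(wu)$ for all $(u,A)\in W$. A set of windows is \emph{avoidable} if there is a marking in which none of them occurs.
\end{definition}

Words are written out in full, also for $\Sigma=\{0\}$. The following variant of periodic satisfiability~\cite{Orlin} is proved in Appendix~\ref{a:unions}.

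\begin{lemma}\label{l:windows}
Avoidability of a finite, non-empty set of windows is \PSpace-hard for $\Sigma=\{0\}$ and \Exp-hard for $\Sigma=\{0,1\}$.
\end{lemma}

\subsection{Two Queries}

Given $m$ windows, we store a marking at every $m$-th element of a path. One CQ forces all other elements to satisfy all of $\Gamma$. The second CQ interleaves the windows.

\begin{theorem}\label{t:two}
There is a fixed \krom{} ontology for which entailment of unions of two path-shaped CQs is \PSpace-hard, where the ABox and the CQs form the input.
\end{theorem}

\begin{proof}
The ontology consists of
\[ \top\sqsubseteq\exists P,\quad \top\sqsubseteq T\sqcup F,\quad \top\sqsubseteq M\sqcup\overline M,\quad \top\sqsubseteq J\sqcup\overline J,\quad J\sqsubseteq A\ \ (A\in\Gamma). \]
Let $W_0,\dots,W_{m-1}$ be windows over $\Sigma=\{0\}$. The ABox contains $T(o_0)$ and $M(o_0)$, as well as $P(o_k,o_{k+1})$ and $J(o_k)$ for $-m<k<0$. Let
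\[ q_1:=J(x)\land P^m(x,y)\land\overline J(y). \]
The CQ $q_2$ consists of a sufficiently long $P$-path $z_0,z_1,\dots$ and the atoms $A(z_{j+mi})$ for all $j$ and all $(0^i,A)\in W_j$. We show that $q_1\lor q_2$ has a countermodel iff the windows are avoidable.

($\Rightarrow$) In a countermodel, extend the path of the ABox to an infinite $P$-path $(e_k)_{k>-m}$. If $e_k$ satisfies $J$, then $e_{k+m}$ does not satisfy $\overline J$, and hence satisfies $J$. Thus $e_k$ satisfies all of $\Gamma$ whenever $m$ does not divide $k$.

Choose a marking such that $e_{ms}$ satisfies both names in $\mu(0^s)$, for all $s\ge0$. If $W_j$ occurred at $0^s$, then $z_k\mapsto e_{ms-j+k}$ would be a match of $q_2$. Indeed, the atoms for $W_j$ hold by assumption, and those for the other windows are sent to indices not divisible by $m$.

($\Leftarrow$) Let $\mu$ be a marking in which no window occurs. Take the integers greater than $-m$, with $P$ as the successor relation and $o_k$ as $k$. Let $ms$ satisfy exactly $\mu(0^s)\cup\{\overline J\}$, and let all other elements satisfy exactly $\Gamma\cup\{J\}$. This is a model without a match of $q_1$. Suppose that a match of $q_2$ sends $z_0$ to $k$. Choose $j\in[0,m-1]$ and $s\ge0$ with $k+j=ms$. Then $W_j$ occurs at $0^s$, a contradiction.
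\end{proof}

\subsection{Three Queries}

To simulate alternation, the same effect must be achieved on a branching structure. We use two role names $P,Q$ and a concept name $O_R$ for each $R\in\{P,P^-,Q,Q^-\}$. Intuitively, $O_R$ says that an element sends a signal along $R$. The CQs
\[ q_P:=O_P(x)\land P(x,y)\land O_{P^-}(y),\qquad q_Q:=O_Q(x)\land Q(x,y)\land O_{Q^-}(y) \]
detect opposite signals on an edge. The ontology will force signals to spread, and it will make an element satisfy every test once it receives a signal over a $P$-edge.

Let $\Xi:=\Gamma\cup\{G,\overline G,O_Q,O_{Q^-}\}$. The \krom{} KB $\K_3$ has the axioms
\begin{gather}
\top\sqsubseteq\exists R\quad(R\in\{P,P^-,Q,Q^-\}),\notag\\
\top\sqsubseteq T\sqcup F,\qquad \top\sqsubseteq M\sqcup\overline M,\qquad \top\sqsubseteq G\sqcup\overline G,\notag\\
\top\sqsubseteq O_P\sqcup O_{P^-},\qquad \top\sqsubseteq O_R\sqcup A\quad(R\in\{P,P^-\},\ A\in\Xi).\label{e:signal}
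\end{gather}
Its ABox asserts $O_P$, $O_{P^-}$, $G$, $T$, and $M$ of one individual $o$.

We embed $\{0,1\}^*$ by the injective monoid morphism $f$ with $f(0)=QP$ and $f(1)=Q^-P$. Given windows over $\{0,1\}$, let $\psi_1,\dots,\psi_m$ enumerate the following formulas in the variable $x$, where all other variables are fresh:
\[ \bigwedge_{(u,A)\in W}\big(f(u)(x,y_{u,A})\land A(y_{u,A})\big)\quad\text{for each window }W, \]
\[ f(\sigma)(x,y)\land\overline G(y)\quad\text{for }\sigma\in\{0,1\}. \]
The third CQ is tree-shaped:
\[ q:=O_{P^-}(x_1)\land\bigwedge_{1\le j<m}P(x_j,x_{j+1})\land O_P(x_m)\land\bigwedge_{1\le j\le m}\big(G(x_j)\land\psi_j(x_j)\big). \]

\begin{lemma}\label{l:three}
We have $\K_3\not\models q_P\lor q_Q\lor q$ iff the windows are avoidable.
\end{lemma}

\begin{proof}
Call an element a \emph{source} if it satisfies $O_P$ and $O_{P^-}$, and an \emph{anchor} if it is a source that satisfies $G$. Call it \emph{saturated} if it satisfies all of $\Xi$. By~\eqref{e:signal}, each element of a model is a source or saturated. In particular, each element outside $\overline G$ is an anchor.

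($\Rightarrow$) Consider a countermodel. Since $q_P$ and $q_Q$ have no match,
\begin{equation}\label{e:back}
\text{no $R$-successor of an element of $O_R$ belongs to $O_{R^-}$.}
\end{equation}
Let $d$ be saturated, and let $d,d',d''$ be a path with label $f(0)$ or $f(1)$. By~\eqref{e:back}, $d'$ misses $O_{Q^-}$ or $O_Q$, so it is a source. Again by~\eqref{e:back}, $d''$ misses $O_{P^-}$, so it is saturated. Since paths with all labels exist, it follows that every $\psi_j$ holds at every saturated element.

Next, let $e$ be an anchor and $r\in[1,m]$. Choose a $P$-path $e_1,\dots,e_m$ with $e_r=e$. By~\eqref{e:signal}, \eqref{e:back}, and induction, each $e_j$ with $j>r$ misses $O_{P^-}$, and is therefore saturated and in $O_P$. Symmetrically, each $e_j$ with $j<r$ is saturated and in $O_{P^-}$. Hence $x_j\mapsto e_j$ satisfies all conjuncts of $q$ except possibly $\psi_r(x_r)$. As $q$ has no match, no $\psi_r$ holds at any anchor.

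Let $g(\varepsilon)$ be the interpretation of $o$, and let $g(w\sigma)$ be the end of some $f(\sigma)$-path from $g(w)$. The element $g(\varepsilon)$ is an anchor. If $g(w)$ is an anchor, then $g(w\sigma)$ is outside $\overline G$ and is thus also an anchor. Choose a marking such that each $g(w)$ satisfies both names in $\mu(w)$. An occurrence of a window at $w$ would make some $\psi_r$ true at $g(w)$. So no window occurs.

($\Leftarrow$) Let $\mu$ be a marking in which no window occurs. The domain is the free group generated by $P$ and $Q$, with $o$ as the identity. Each role $R$ consists of the pairs $(v,v\cdot R)$. We view this structure as a tree of reduced words, rooted at the identity.

Let $L$ be the set of prefixes of the words $f(w)$, all of which are reduced. Orient the edge between a parent and its child towards the parent if the child is in $L$, and towards the child otherwise. Put $v$ into $O_R$ iff the edge between $v$ and $v\cdot R$ points away from $v$. Then $q_P$ and $q_Q$ have no match. The edges that point towards an element $v$ are as follows:
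\begin{itemize}[nosep]
\item if $v\notin L$, only the edge from its parent;
\item if $v=f(w)$, the edges from $vQ$ and $vQ^-$;
\item if $v=f(w)Q$ or $v=f(w)Q^-$, only the edge from $vP$.
\end{itemize}
Hence each $f(w)$ is a source. Moreover, an element that is not a source has just one incoming edge, so it satisfies $O_Q$, $O_{Q^-}$, and one of $O_P,O_{P^-}$.

It remains to interpret the names in $\Gamma\cup\{G,\overline G\}$. Elements that are not sources satisfy all of them. The element $f(w)$ satisfies exactly $\mu(w)\cup\{G\}$. All other sources satisfy exactly $T,M,\overline G$. This yields a model of $\K_3$.

Suppose that $q$ has a match with $x_j\mapsto e_j$. Let $r$ be minimal with $e_r\in O_P$; it exists because $e_m\in O_P$. Then $e_r\in O_{P^-}$. For $r=1$ this is an atom of $q$, and for $r>1$ the edge between $e_{r-1}$ and $e_r$ points away from $e_r$. So $e_r$ is an anchor, that is, $e_r=f(w)$ for some $w$. The only $f(u)$-path from $e_r$ ends in $f(wu)$. This element is outside $\overline G$ and satisfies exactly the names $\mu(wu)$ from $\Gamma$. Thus $\psi_r$ fails at $e_r$, a contradiction.
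\end{proof}

Lemmas~\ref{l:windows} and~\ref{l:three} and Fact~\ref{f:upper} yield the following.

\begin{theorem}\label{t:three}
Entailment of unions of three CQs in \krom{} and in \bool{} is \Exp-complete in combined complexity. Hardness holds for the fixed KB $\K_3$ and unions $q_P\lor q_Q\lor q$ in which only the tree-shaped CQ $q$ varies.
\end{theorem}

\section{One Query without Role Inclusions}\label{s:one}

We now show that a single CQ cannot enforce such computations. The idea is to assign to each possible match far from the ABox one element that can prevent it. Different matches are assigned different elements, so these choices never conflict. Only polynomially many elements near the ABox have to be guessed.

Fix a \bool{} KB $\K=\langle\Ont,\A\rangle$ and a CQ $q$. Since components can be treated separately, we assume that $q$ is non-empty and connected. We also assume that $\A$ does not contain a role assertion together with its negation, as $\K$ would otherwise be inconsistent. All roles and basic concepts below are built from the names in $\K$ and $q$. Let $\Ind$ consist of the individual names of $\A$ and $q$ and one additional name.

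\subsection{Forest Models}

A \emph{type} is a set of basic concepts that satisfies $\Ont$ when read as a propositional valuation. The words of roles without a factor $RR^-$ form a free group, whose product we denote by $\cdot$.

A \emph{position} is a word $aw$, where $a\in\Ind$ and $w$ is an element of this group. It is \emph{anonymous} if $w\ne\varepsilon$. The positions starting with $a$ form a tree, in which $v$ is the parent of $vR$. Depths and distances refer to these trees.

The \emph{frame} interprets the roles on the set of all positions. It has an $R$-edge from $a$ to $b$ for each $R(a,b)\in\A$, an $R$-edge from $v$ to each position $vR$, and the inverses of these edges. An anonymous position $v=aw$ thus has exactly one $R$-successor, namely $v\cdot R:=a(w\cdot R)$.

\begin{definition}[Forest]
A \emph{forest} is a partial map $t$ from positions to types whose domain is prefix-closed and contains $\Ind$, such that:
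\begin{enumerate}[label=(F\arabic*),nosep]
\item $B(a)\in\A$ implies $B\in t(a)$, $\lnot B(a)\in\A$ implies $B\notin t(a)$, and $R(a,b)\in\A$ implies $\exists R\in t(a)$ and $\exists R^-\in t(b)$;
\item $vR\in\dom t$ implies $\exists R\in t(v)$ and $\exists R^-\in t(vR)$.
\end{enumerate}
It is \emph{complete on} a set $Z\supseteq\dom t$ if $vR\in\dom t$ holds whenever $vR\in Z$, $v\in\dom t$, and $\exists R\in t(v)$. It is \emph{complete} if it is complete on the set of all positions. The interpretation $\I_t$ is the restriction of the frame to $\dom t$, where a concept name $A$ holds at $v$ iff $A\in t(v)$.
\end{definition}

\begin{lemma}\label{l:forest}
If $t$ is complete, then $t(v)$ is the set of basic concepts that $v$ satisfies in $\I_t$. Moreover, $\K\not\models q$ iff there is a complete forest $t$ with $\I_t\not\models q$.
\end{lemma}

\begin{proof}
If $v$ has an $R$-successor in $\I_t$, then $\exists R\in t(v)$ by (F1) and (F2). Conversely, let $\exists R\in t(v)$. Either $vR$ is a position, and hence in $\dom t$, or $v$ ends with $R^-$, and then its parent is an $R$-successor. This proves the first claim, which implies $\I_t\models\K$.

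Now let $\I$ be a countermodel. Set $g(a):=a^\I$ for $a\in\Ind$. Whenever $g(v)$ has an $R$-successor and $vR$ is a position, let $g(vR)$ be such a successor. Let $t(v)$ be the set of basic concepts satisfied by $g(v)$. Then $t$ is a complete forest, and $g$ is a homomorphism from $\I_t$ to $\I$. Hence $\I_t\not\models q$.
\end{proof}

The next lemma is the tree witness argument of~\cite{KLTWZ}.

\begin{lemma}\label{l:near}
One can compute in polynomial time a prefix-closed set $Y\supseteq\Ind$ of positions with the following property. For every forest $t$, if the image of a match of $q$ in $\I_t$ meets $\Ind$, then it is contained in $Y$.
\end{lemma}

\begin{proof}
For each variable $y$ and each position $aR$, we construct a partial map $g$, starting with $g(y):=aR$. While $q$ has an atom $S(x,x')$ such that $g(x)$ is defined and anonymous and $g(x')$ is undefined, we set $g(x'):=g(x)\cdot S$. Let $Y$ consist of $\Ind$ and all prefixes of the values of these maps.

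Let $h$ be a match whose image meets $\Ind$, and let $h(x)$ be anonymous. As $q$ is connected, it has a path from some variable $y$ to $x$ such that $h(y)$ has the form $aR$ and the whole path is sent to anonymous positions. Consider the map $g$ for $y$ and $aR$. Since anonymous positions have unique successors, $g$ agrees with $h$ wherever it is defined. By induction along the path, $g(x)$ is defined. Thus $h(x)\in Y$.
\end{proof}

\subsection{Patterns and Their Centers}

\begin{definition}[Pattern]
A \emph{pattern} is a finite, non-empty subtree $X$ of the Cayley graph of the free group, with a set $\req(p)$ of basic concepts for each $p\in X$. We require $\exists R\in\req(p)$ whenever $p\cdot R\in X$. A \emph{subpattern} is a non-empty subtree of $X$ with the sets $\req(p)$ unchanged.

A \emph{placement} of $X$ is an edge-preserving map from $X$ to the anonymous positions of the frame. A \emph{realization} of $X$ in a forest $t$ is an edge-preserving map $\pi$ from $X$ to $\I_t$ such that $\req(p)\subseteq t(\pi(p))$ for all $p\in X$.
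\end{definition}

Here, edge-preserving means that $\pi(p\cdot R)$ is an $R$-successor of $\pi(p)$ whenever $p,p\cdot R\in X$. Realizations may use individual names. A placement has the form $p\mapsto a(w\cdot p)$, so it preserves distances and is determined by its value at any one node.

Call $q$ \emph{foldable} if it has no individual names and there is a map $\gamma$ from its variables to the free group with $\gamma(x')=\gamma(x)\cdot R$ for all atoms $R(x,x')$. We require $\gamma(x_0)=\varepsilon$ for one fixed variable $x_0$. Then $\gamma$ is unique, and propagation along a spanning tree finds or refutes it in polynomial time. If $q$ is foldable, the image of $\gamma$ is a pattern $X_q$ with
\[ \req(p):=\{A\mid A(x)\in q,\ \gamma(x)=p\}\cup\{\exists R\mid p\cdot R\in X_q\}. \]

\begin{lemma}\label{l:fold}
Let $t$ be a forest.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item If $q$ has a match in $\I_t$ that uses only anonymous positions, then $q$ is foldable and some placement of $X_q$ is a realization in $t$.
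\item If $q$ is foldable and $X_q$ has a realization in $t$, then $\I_t\models q$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), the match has the form $x\mapsto aw_x$ for a single $a$, because $q$ is connected. Then $\gamma(x)=w_{x_0}^{-1}\cdot w_x$ witnesses foldability. The placement $p\mapsto a(w_{x_0}\cdot p)$ satisfies the concept names in $\req(p)$ because of the match, and the concepts $\exists R$ by (F2). For (b), compose $\gamma$ with the realization.
\end{proof}

Given a pattern $X$, fix a longest path $p_0,\dots,p_d$ in $X$, and let $\rho:=\lfloor d/2\rfloor$. The \emph{tip} of a placement $\pi$ is the deeper one of $\pi(p_0)$ and $\pi(p_d)$; in case of a tie, it is $\pi(p_0)$. The \emph{center} of $\pi$ is the ancestor of its tip at distance $\rho$. Let $Z_X$ be the union of $Y$ and the images of all placements whose center is in $Y$.

\begin{lemma}\label{l:center}
For every pattern $X$, the following hold.
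\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item If $d\ge1$ and $\pi(p)$ is the tip of $\pi$, then $p$ is a leaf of $X$, and $\pi$ sends the neighbor of $p$ to the parent of the tip.
\item Distinct placements have distinct centers, and hence distinct tips.
\item The set $Z_X$ is prefix-closed and can be computed in polynomial time.
\item If the center of a placement is outside $Y$, then its tip is outside $Z_X$.
\end{enumerate}
\end{lemma}

\begin{proof}
The image of $p_0,\dots,p_d$ is a simple path in a rooted tree, so it first ascends and then descends. Starting from its deeper end, at least the first $\lceil d/2\rceil$ edges ascend. This shows that the center is well-defined, and it proves (a).

If $d$ is even, the center is $\pi(p_\rho)$. If $d$ is odd, the center and its parent are $\pi(p_\rho)$ and $\pi(p_{\rho+1})$ in some order. In this case, write $p_{\rho+1}=p_\rho\cdot S$. The center is $\pi(p_{\rho+1})$ if it ends with $S$, and $\pi(p_\rho)$ if it ends with $S^-$. For both parities, the center determines one value of $\pi$, from which $\pi$ can be computed. This proves (b).

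Consequently, $Z_X$ arises from $Y$ by adding at most $|Y|$ images of placements. Each of them is connected and meets the prefix-closed set $Y$. This gives (c).

Since the chosen path is longest, every node of $X$ is within distance $\rho$ of $p_{\lfloor d/2\rfloor}$ or $p_{\lceil d/2\rceil}$. A placement with center in $Y$ sends both of these nodes into $Y$. Hence every position in $Z_X$ is within distance $\rho$ of $Y$. If a center is outside $Y$, then so are all of its descendants. The corresponding tip then has distance more than $\rho$ from $Y$, which proves (d).
\end{proof}

\subsection{Certificates}

\begin{definition}[Certificate]
If $q$ is foldable, a \emph{certificate} consists of a subpattern $X$ of $X_q$, a set $\Theta$ of types, and a forest $t$ with values in $\Theta$ that is complete on $Z:=Z_X$. It must satisfy the following conditions.
\begin{enumerate}[label=(C\arabic*),nosep]
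\item We have $\I_t\not\models q$, and $X$ has no realization in $t$.
\item If some type in $\Theta$ contains $\exists R$, then some type in $\Theta$ contains $\exists R^-$.
\item If $X=\{p\}$, then $\req(p)\not\subseteq\tau$ for all $\tau\in\Theta$. Otherwise, for each leaf $p=p'\cdot R$ with neighbor $p'\in X$, there is a type $\tau_p\in\Theta$ with $\exists R^-\in\tau_p$ and $\req(p)\not\subseteq\tau_p$.
\end{enumerate}
If $q$ is not foldable, we set $Z:=Y$ and omit $X$ and all conditions on it.
\end{definition}

\begin{lemma}\label{l:cert}
If $\K\not\models q$, then there is a certificate of polynomial size. If there is a certificate, then $\K\not\models q$.
\end{lemma}

\begin{proof}
Suppose that $\K\not\models q$. By Lemma~\ref{l:forest}, there is a complete forest $t^*$ with $\I_{t^*}\not\models q$. If $q$ is foldable, then $X_q$ has no realization in $t^*$ by Lemma~\ref{l:fold}(b). In this case, let $X$ be a minimal subpattern without a realization in $t^*$.

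If $X=\{p\}$, then no value of $t^*$ includes $\req(p)$. Otherwise, consider a leaf $p=p'\cdot R$ with neighbor $p'$. By minimality, $X\setminus\{p\}$ has a realization $\pi$. Since $\exists R\in\req(p')$, the position $\pi(p')$ has an $R$-successor $v$ in $\I_{t^*}$. The type $\tau_p:=t^*(v)$ contains $\exists R^-$. It does not include $\req(p)$, as otherwise $p\mapsto v$ would extend $\pi$ to a realization of $X$.

Whether or not $q$ is foldable, let $t$ be the restriction of $t^*$ to $Z$. Let $\Theta$ consist of the values of $t$, the types $\tau_p$ (if any), and, for each $\exists R$ that occurs in a value of $t^*$, one such value. If $\exists R$ occurs in a value of $t^*$, then so does $\exists R^-$, which gives (C2). Conditions (C1) and (C3) hold by construction. The size is polynomial by Lemmas~\ref{l:near} and~\ref{l:center}(c).

Conversely, take a certificate. We extend $t$ to a complete forest $t'$ with values in $\Theta$, by induction on the depth. Suppose that $t'(v)$ contains $\exists R$ and that $vR$ is a position outside $\dom t$.
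\begin{itemize}[nosep]
\item If $q$ is foldable, $|X|\ge2$, and $vR=\pi(p)$ is the tip of a placement $\pi$ of $X$, set $t'(vR):=\tau_p$. By Lemma~\ref{l:center}(b), $\pi$ and $p$ are unique. By Lemma~\ref{l:center}(a), we have $p=p'\cdot R$ for the neighbor $p'$ of $p$, and hence $\exists R^-\in\tau_p$.
\item Otherwise, use (C2) to choose any $t'(vR)\in\Theta$ that contains $\exists R^-$.
\end{itemize}
The result is a complete forest. Since $Z$ is prefix-closed and $t$ is complete on $Z$, we have $Z\cap\dom t'=\dom t$.

Suppose that $q$ has a match in $\I_{t'}$. If its image meets $\Ind$, then it lies in $Y\subseteq Z$ by Lemma~\ref{l:near}, contradicting (C1). Otherwise, Lemma~\ref{l:fold}(a) shows that $q$ is foldable and that some placement $\pi$ of $X$ is a realization in $t'$. By (C3), $|X|\ge2$.

If the center of $\pi$ is in $Y$, then the image of $\pi$ lies in $Z$, again contradicting (C1). If the center is outside $Y$, then the tip $\pi(p)$ is outside $Z$ by Lemma~\ref{l:center}(d). It has thus received the type $\tau_p$, which does not include $\req(p)$. This is a contradiction as well. Hence $\K\not\models q$ by Lemma~\ref{l:forest}.
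\end{proof}

A certificate can be guessed in polynomial time. Condition (C1) is in \textsc{co-NP}, and all other requirements can be checked in polynomial time. So non-entailment is in $\Sigma^p_2$. The matching lower bound is a minor variant of the one in~\cite{GKKPZ}; Appendix~\ref{a:one} contains a direct proof.

\begin{theorem}\label{t:one}
CQ entailment in \krom{} and in \bool{} is $\Pi^p_2$-complete in combined complexity.
\end{theorem}

\section{Consequences for Temporal Queries}\label{s:tcq}

A TCQ $\Phi$ is built from CQs using $\lnot$, $\land$, and the operators next, previous, until, and since. A temporal KB consists of an ontology $\Ont$ and ABoxes $\A_0,\dots,\A_n$; we set $\A_i:=\emptyset$ for $i>n$. Without rigid concept or role names, a model is a sequence of models of $\langle\Ont,\A_i\rangle$, $i\ge0$, that share their domain and the interpretation of individual names. The TCQ is entailed if it holds at time $n$ in all models~\cite{BT}.

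Call a CQ \emph{positive} in $\Phi$ if it has an occurrence under an even number of negations. A union of $k$ distinct CQs thus has $k$ positive CQs. The following result places no bound on the number of other CQs.

\begin{corollary}
Consider the combined complexity of entailment without rigid names, for TCQs with at most $k$ distinct positive CQs. In \hkrom, this problem is \TwoExp-complete for each $k\ge1$. In \krom{} and \bool, it is \PSpace-complete for $k=1$ and \Exp-complete for each $k\ge3$.
\end{corollary}

\begin{proof}
By Theorems~\ref{t:h} and~\ref{t:three} and Fact~\ref{f:upper}, only the \PSpace{} claim remains.

For hardness, take a formula of propositional linear temporal logic (LTL). For each variable $p$, add the CIs $\top\sqsubseteq A_p\sqcup\overline A_p$ and $A_p\sqcap\overline A_p\sqsubseteq\bot$. Replace the occurrences of $p$ under an even number of negations by $A_p(a)$, and the others by $\lnot\overline A_p(a)$. The negation of the result has no positive CQ. Over one empty ABox, it is entailed iff the formula is unsatisfiable, which is \PSpace-hard~\cite{SC}.

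For the upper bound, let $q$ be a CQ of $\Phi$ such that no other CQ is positive. Call a set $W$ of CQs of $\Phi$ \emph{$i$-admissible} if some model of $\langle\Ont,\A_i\rangle$ satisfies all CQs in $W$ and, in case $q\notin W$, falsifies $q$. To test this, add the atoms of the CQs in $W$ to $\A_i$, using fresh individual names for the variables of each CQ. Unique names are harmless because elements can be duplicated. What remains is a consistency or non-entailment test, which is in $\Sigma^p_2$ by Theorem~\ref{t:one}.

We claim that $\Phi$ is not entailed iff there is a sequence $(W_i)_{i\ge0}$ of $i$-admissible sets on which $\Phi$, read as an LTL formula, fails at $n$. A countermodel directly yields such a sequence. Conversely, choose countable models witnessing admissibility. By adding copies and renaming elements, we give them a common domain and a common interpretation of the individual names. The set of CQs true at time $i$ includes $W_i$ and agrees with it on $q$. All other CQs occur only negatively, and all operators except negation are monotone. Hence $\Phi$ still fails at $n$.

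The polynomial-space procedure for LTL guesses the sets $W_i$ one at a time; see~\cite{SC} and~\cite[Sec.~4]{BT}. Testing admissibility at each step keeps it in \PSpace.
\end{proof}

\section{Conclusions}

We have determined the combined complexity of CQ entailment in \krom{} and \hkrom. Role inclusions raise it from $\Pi^p_2$ to \TwoExp. Without them, the number of CQs in a union matters: three suffice for \Exp-hardness, whereas one stays in $\Pi^p_2$ even under arbitrary Boolean CIs.

We have not determined the exact complexity of unions of two CQs without role inclusions, which lies between \PSpace{} and \Exp. It would also be interesting to know how many CQs are needed for the lower bounds of~\cite{BT} that use rigid names.

\appendix

\section{Proofs for Section~\ref{s:h}}\label{a:h}

\begin{proof}[Proof of Lemma~\ref{l:tests}]
By the usual introduction of fresh concept names, we may assume that the ABox of $\K_0$ is $\{A_{\mathit{in}}(a)\}$ and that its CIs have the forms
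\[ \text{(i) } A_1\sqcap\dots\sqcap A_k\sqsubseteq B_1\sqcup\dots\sqcup B_l,\qquad \text{(ii) } A\sqsubseteq\forall R.B,\qquad \text{(iii) } A\sqsubseteq\exists R.B, \]
where all $A$'s and $B$'s are concept names. Index the CIs of form (iii) by distinct words $s\in\{0,1\}^\ell$, for a suitable $\ell\ge1$, and write them as $A^s\sqsubseteq\exists R_s.B^s$.

\emph{Labels.} The labels are the concept names of $\K_0$ and $q_0$, the symbols $V_0,\dots,V_\ell$, and a symbol $[R]$ for each role $R$ over the role names of $\K_0$ and $q_0$. Enumerate them as $\Lambda_1,\dots,\Lambda_n$. A main node $w$ \emph{carries} $\Lambda_i$ if $w2^i\in T$. This property and its negation are expressed by
\begin{align*}
\lab{\Lambda_i}(x)&:=S_0(x,x')\land S_2^i(x,y)\land T(y),\\
\lab{\lnot\Lambda_i}(x)&:=S_0(x,x')\land S_2^i(x,y)\land F(y),
\end{align*}
with fresh $x',y$ in each use.

For a role $R$, let $R^*(x,y)$ consist of an $E$-path
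\[ x=x_0,x_1,\dots,x_\ell,y_\ell,\dots,y_1,y_0=y \]
with fresh inner variables, the conjuncts $\lab{V_i}(x_i)$ and $\lab{V_i}(y_i)$ for $0\le i\le\ell$, and the conjuncts $\lab{[R]}(x_\ell)$ and $\lab{[R^-]}(y_\ell)$. Since $E$ is symmetric, $(R^-)^*(y,x)$ is equivalent to $R^*(x,y)$.

For each index $s$, let $L_s$ contain the pair $(u,V_{\min(|u|,\,2\ell+1-|u|)})$ for every non-empty prefix $u$ of $s0^{\ell+1}$. It also contains $(s,[R_s])$, $(s0,[R_s^-])$, and $(s0^{\ell+1},B^s)$. For $u\in\{0,1\}^*$, let $S_u$ be the corresponding word over $S_0,S_1$.

\emph{Tests.} We use the following tests:
\begin{enumerate}[label=(\alph*),nosep]
\item $T(x)\land\lab{\lnot V_0}(x)$ and $T(x)\land\lab{\lnot A_{\mathit{in}}}(x)$;
\item $\lab{V_0}(x)\land\bigwedge_i\lab{A_i}(x)\land\bigwedge_j\lab{\lnot B_j}(x)$ for each CI of form (i);
\item $\lab{A}(x)\land R^*(x,y)\land\lab{\lnot B}(y)$ for each CI of form (ii);
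\item $\lab{V_0}(x)\land\lab{A^s}(x)\land S_u(x,y)\land\lab{\lnot\Lambda}(y)$ for each index $s$ and each $(u,\Lambda)\in L_s$;
\item the CQ obtained from $q_0$ by replacing each $A(x)$ by $\lab{A}(x)$ and each $R(x,y)$ by $R^*(x,y)$, and adding $\lab{V_0}(x)$ for every variable $x$ of $q_0$.
\end{enumerate}

\emph{From colorings to countermodels.} Suppose that a coloring avoids all tests. Define an interpretation on the main nodes that carry $V_0$. A concept name holds where it is carried, and a role $R$ is interpreted by $R^*$. By (a), $\varepsilon$ belongs to the domain and satisfies $A_{\mathit{in}}$; we use it to interpret $a$. By (b) and (c), the CIs of forms (i) and (ii) hold. By (d), each element $w$ satisfying $A^s$ has the $R_s$-successor $ws0^{\ell+1}$, which satisfies $B^s$. By (e), $q_0$ has no match.

\emph{From countermodels to colorings.} Let $\I$ be a countermodel. Define a partial map $h$ on the main nodes, starting with $h(\varepsilon):=a^\I$. Whenever $h(w)$ satisfies $A^s$, let $h(ws0^{\ell+1})$ be an $R_s$-successor of $h(w)$ that satisfies $B^s$, and let $wu$ carry $\Lambda$ for all $(u,\Lambda)\in L_s$. In addition, each $w\in\dom h$ carries $V_0$ and all concept names satisfied by $h(w)$. No other labels are carried. Choose a coloring that represents these labels and in which $\varepsilon$ is the only main node in $T$. It avoids (a) and (d).

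The nodes carrying $V_0$ are exactly those of $\dom h$. Each of them carries exactly the concept names satisfied by its image under $h$. To see that (b), (c), and (e) are avoided, it therefore suffices to show that $R^*(v,v')$ implies $(h(v),h(v'))\in R^\I$.

A node carrying $V_i$ has depth congruent to $i$ or $-i$ modulo $2\ell+1$. Hence two adjacent nodes carrying $V_\ell$ are of the form $ws$ and $ws0$, where $h(w)$ satisfies $A^s$. Moreover, a node carrying $V_i$ with $i\ge1$ has exactly one $E$-neighbor carrying $V_{i-1}$. This is its parent if its depth is congruent to $i$, and its $0$-child otherwise. A path witnessing $R^*(v,v')$ thus leads from $w$ to $ws0^{\ell+1}$, or in the opposite direction. The role labels give $R=R_s$ in the first case and $R=R_s^-$ in the second. In both cases, $(h(v),h(v'))\in R^\I$.
\end{proof}

\section{Proofs for Section~\ref{s:unions}}\label{a:unions}

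\begin{proof}[Proof of Lemma~\ref{l:windows}]
Take a polynomially space-bounded Turing machine and an input. The machine is deterministic if $\Sigma=\{0\}$ and alternating if $\Sigma=\{0,1\}$. Recall that alternating polynomial space equals \Exp~\cite{CKS}. We assume that all computations halt and that each non-halting configuration has one successor for each $\sigma\in\Sigma$.

The input is accepted iff we can assign non-rejecting configurations to all words in $\Sigma^*$ as follows:
\begin{itemize}[nosep]
\item the word $\varepsilon$ has the initial configuration;
\item if $w$ has a deterministic or universal configuration, then $w\sigma$ has its $\sigma$-successor;
\item if $w$ has an existential configuration, then each $w\sigma$ has some successor of it;
\item if $w$ has an accepting configuration, then each $w\sigma$ repeats it.
\end{itemize}
Encode configurations by bit strings, and add a bit with index $0$ that may be $1$ only for the initial configuration. A circuit of polynomial size checks the conditions on a word and its children. We store the values of its gates as further bits of that word.

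This yields, in polynomial time, a number $n$ and a formula $\varphi$ in conjunctive normal form over variables $x_{u,i}$, where $u\in\{\varepsilon\}\cup\Sigma$ and $0\le i\le n$. The input is accepted iff there is a map $\alpha\colon\Sigma^*\times[0,n]\to\{0,1\}$ such that $\alpha(\varepsilon,0)=1$ and, for every $w$, the valuation $x_{u,i}\mapsto\alpha(wu,i)$ satisfies $\varphi$.

Let $e$ be the monoid morphism with $e(0)=0^{n+1}$ if $\Sigma=\{0\}$, and with $e(\sigma)=1\sigma$ otherwise. In both cases, the words $e(w)0^i$ with $0\le i\le n$ are pairwise distinct. We use the window $\{(\varepsilon,M),(e(\sigma),\overline M)\}$ for each $\sigma\in\Sigma$. For each clause of $\varphi$, we use the window consisting of $(\varepsilon,M)$, the pairs $(e(u)0^i,F)$ for its literals $x_{u,i}$, and the pairs $(e(u)0^i,T)$ for its literals $\lnot x_{u,i}$.

Given $\alpha$, put $M$ exactly on $e(\Sigma^*)$, and put $T$ exactly on the words $e(w)0^i$ with $\alpha(w,i)=1$. Then no window occurs. Conversely, if no window occurs, then $M$ holds on all of $e(\Sigma^*)$ by induction. Setting $\alpha(w,i)=1$ iff $T\in\mu(e(w)0^i)$ gives a map as required.
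\end{proof}

\section{Proofs for Section~\ref{s:one}}\label{a:one}

\begin{proof}[Proof of the lower bound in Theorem~\ref{t:one}]
Consider a formula $\forall x_1\dots x_k\,\exists x_{k+1}\dots x_n.\,\varphi$, where $\varphi$ is a conjunction of clauses with three literals each. The ontology is $\{\top\sqsubseteq T\sqcup F\}$, and the individuals $b_0,b_1$ represent truth values. For $i\le k$, the ABox contains
\[ T(d_i),\quad R_i(d_i,e_i),\quad R_i(e_i,f_i),\quad F(f_i),\quad V(d_i,b_0),\quad V(e_i,b_1), \]
and the query contains $T(y_i)\land R_i(y_i,y_i')\land F(y_i')\land V(y_i,x_i)$.

For the $j$-th clause and each satisfying valuation $\beta$ of its variables, the ABox contains $C_j(c_{j,\beta})$, and $V_i(c_{j,\beta},b_{\beta(x_i)})$ for each variable $x_i$ of the clause. The query contains $C_j(z_j)$, and $V_i(z_j,x_i)$ for each such $x_i$.

In any model, the atoms for $i\le k$ can be matched with $x_i\mapsto b_1$ if $e_i$ satisfies $T$, and with $x_i\mapsto b_0$ otherwise. If the formula is true, this extends to a match of the whole query.

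Conversely, suppose that the query is entailed, and fix values for $x_1,\dots,x_k$. View the ABox as an interpretation. Put $e_i$ only into $T$ if $x_i$ is true, and only into $F$ otherwise. Put the individuals $b_0$, $b_1$, and $c_{j,\beta}$ into $T$. A match in this model gives $x_1,\dots,x_k$ the chosen values, and its values on the remaining variables satisfy $\varphi$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ACKZ} A.~Artale, D.~Calvanese, R.~Kontchakov, M.~Zakharyaschev: The DL-Lite family and relations. J.~Artif.\ Intell.\ Res.\ 36 (2009).

\bibitem{BT} S.~Borgwardt, V.~Thost: Temporal conjunctive query answering in the extended DL-Lite family. arXiv:2003.09508 (2020).

\bibitem{BMMP} P.~Bourhis, M.~Manna, M.~Morak, A.~Pieris: Guarded-based disjunctive tuple-generating dependencies. ACM Trans.\ Database Syst.\ 41(4) (2016).

\bibitem{BMP} P.~Bourhis, M.~Morak, A.~Pieris: The impact of disjunction on query answering under guarded-based existential rules. In: Proc.\ IJCAI (2013).

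\bibitem{CKS} A.~K.~Chandra, D.~C.~Kozen, L.~J.~Stockmeyer: Alternation. J.~ACM 28(1) (1981).

\bibitem{GKKPZ} O.~Gerasimova, S.~Kikot, A.~Kurucz, V.~Podolskii, M.~Zakharyaschev: A tetrachotomy of ontology-mediated queries with a covering axiom. Artif.\ Intell.\ 309 (2022). arXiv:2006.04167.

\bibitem{GP} G.~Gottlob, C.~H.~Papadimitriou: On the complexity of single-rule datalog queries. Inf.\ Comput.\ 183(1) (2003).

\bibitem{KLTWZ} R.~Kontchakov, C.~Lutz, D.~Toman, F.~Wolter, M.~Zakharyaschev: The combined approach to query answering in DL-Lite. In: Proc.\ KR (2010).

\bibitem{Lutz07} C.~Lutz: Inverse roles make conjunctive queries hard. In: Proc.\ DL, CEUR-WS 250 (2007).

\bibitem{Lutz08} C.~Lutz: The complexity of conjunctive query answering in expressive description logics. In: Proc.\ IJCAR (2008).

\bibitem{Orlin} J.~B.~Orlin: The complexity of dynamic languages and dynamic optimization problems. In: Proc.\ STOC (1981).

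\bibitem{Salo} V.~Salo: Cutting corners. J.~Comput.\ Syst.\ Sci.\ 128 (2022). arXiv:2002.08730.

\bibitem{SC} A.~P.~Sistla, E.~M.~Clarke: The complexity of propositional linear temporal logics. J.~ACM 32(3) (1985).

\bibitem{Stallings} J.~R.~Stallings: Topology of finite graphs. Invent.\ Math.\ 71 (1983).

\end{thebibliography}
\end{document}
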